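# Latent stationary overlap and honest off-policy inference without target mixing in finite POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how short a confidence interval for a stationary policy value can be in a finite partially observed Markov decision process (POMDP) when the mixing time of the target policy is unknown. One behavior trajectory of length $T$ is observed. The behavior chain has mixing scale $t_0$, policy ratios are at most $\exp(\zeta)$, and the stationary joint-state laws satisfy latent overlap, $d_e\le Cd_b$. For fixed $C>1$, this condition is known to leave the minimax estimation exponent unchanged. We show that it can decide whether inference is possible at all.

An interval is required to cover whenever the target mixing scale is at most $t_1\in[t_0,\infty]$, and to be short when that scale is at most $t_0$. For $t_0\zeta\ge1$, the optimal length is of order

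$$
T^{-1/2}+\delta\min\left\{1,\sqrt{\frac{\log(2C/\delta)}{t_1\wedge\log T}}\right\},\qquad \delta=T^{-\beta_1/2}\Big(1-\frac1C\Big)^{1-\beta_1},\qquad \beta_1=\frac{2}{2+t_1\zeta},
$$

uniformly in $t_1$ and $C$. With no bound on target mixing, intervals can therefore shrink exactly when $\log C=o(\log T)$. For fixed $C>1$ the length is then of order $(\log T)^{-1/2}$, and we identify its leading constant. Tail means of importance-weighted window averages attain it. The threshold $t_0\zeta=1$ is sharp: below it, polynomially short intervals exist with no assumption on target mixing or latent overlap.

## 1 Introduction

A confidence interval for the long-run value of an untried policy must account for horizons longer than any stretch on which the data happen to follow that policy. In a trajectory of length $T$, the longest such stretch may be of order $\log T$. When the Markov state is observed, short stretches can be joined at common states, and stationary overlap supports root-$T$ inference under regularity conditions [Liao et al., 2021, Kallus and Uehara, 2022].

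A latent state removes this option. Hu and Wager [2023] assume instead that the target policy mixes geometrically, and they find the minimax estimation rate. CausalSmith [2026] adds latent stationary overlap, $d_e\le Cd_b$, and proves that no fixed $C>1$ improves the exponent. Both risk bounds become confidence intervals only if the analyst supplies the mixing time of a policy that has never been run.

This paper asks whether latent overlap can replace that input, and shows that it can. Overlap places the target's long-run regime inside the behavior law as a subpopulation of mass $1/C$. Start from $d_b$, follow the target for $m$ steps, and average the rewards. Within the subpopulation, the mean of this average is exactly the target value. The value therefore lies between the means of the lowest and the highest $1/C$ fractions of window averages. These two numbers can be estimated, and they bracket the value however slowly the target mixes. If the target does mix, they are $O(m^{-1/2})$ apart.

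**Assumption interpretation** We keep contraction for the behavior policy, since it concerns the system that produced the data. We weaken or remove contraction for the target policy, since it is counterfactual. Latent overlap is also counterfactual, but it concerns where the target process settles and not how long it takes to get there.

**Limitations** The constants $t_0$ and $C$ are inputs to the interval. When $t_0\zeta\ge1$ and target mixing is unrestricted, the optimal length shrinks only logarithmically.

Theorem 1 gives the optimal length for every overlap constant and every prior bound on target mixing. Theorem 2 finds the leading constant when there is no such bound. Theorem 3 shows that the problem changes character at $t_0\zeta=1$. The lower bounds use latent states that store a tape of future rewards.

Section 2 reviews earlier work, and Sections 3 and 4 give the setup and results. Section 5 works through a finite example, and Section 6 discusses what remains open. All proofs are in the appendices.

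## 2 Related work

The model comes from Hu and Wager [2023] and CausalSmith [2026]. The former introduces partial-history importance weighting and tunes its depth by Lepski's method. The latter proves, in its Theorem 1, that the minimax squared error is of order $T^{-1}+T^{-\beta}(1-1/C)^{2(1-\beta)}$, where $\beta=2/(2+t_0\zeta)$ and both policies contract at scale $t_0$. Our rate at $t_1=t_0$ is the square root of that expression. Lemma 1 adapts the variance calculation of these papers, and our lower bounds borrow their device of hiding a signal behind a long run of one action. Neither paper gives coverage that is uniform over slowly mixing targets.

For observed states, Mehrabi and Wager [2025] weaken stationary overlap while keeping geometric mixing of both policies in their average-reward analysis. Kallus and Zhou [2020] bound a stationary value under confounding by optimizing over density ratios that do not depend on the hidden coordinate. Here there is no confounding, and the ratio may depend on the hidden coordinate arbitrarily.

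The largest mean compatible with a bounded likelihood ratio is a conditional value-at-risk. We use its variational form [Rockafellar and Uryasev, 2000], and related quantile bounds are familiar in sensitivity analysis [Dorn and Guo, 2023]. Applied to a single reward, such a bound does not shrink with the sample size. Stationarity lets us apply it to a growing window at the same constant $C$. This is a quantitative form of the classical fact that an ergodic law dominates no other stationary law.

Honest intervals often cannot adapt to unknown regularity [Low, 1997, Cai and Low, 2004]. The closest positive result is that of Luo and Gao [2024], whose length criterion we adopt. They obtain length $(\log n)^{-1/2}$ for a Gaussian mean when the data are clean but the contamination level is unknown. Their logarithm comes from extreme Gaussian quantiles, whereas ours comes from the longest observable window.

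## 3 Setup and estimands

The joint state $S_t=(X_t,H_t)$ lies in a finite set of unrestricted size, and actions are binary. The analyst knows the behavior policy $b$ and the target policy $e$, and observes $(X_t,A_t,Y_t)_{t=0}^{T-1}$. The law of these data under model $M$ is $\mathbb P_M$. The policies induce joint-state transition matrices $P_b$ and $P_e$, and we write

$$
\operatorname{dob}(P)=\max_{s,s'}\|P(s,\cdot)-P(s',\cdot)\|_{\rm TV}.
$$

Fix $t_0,\zeta>0$ and an error level $\gamma\in(0,1/3)$. Put $\alpha=\exp(-1/t_0)$, $L=\exp(\zeta)$ and $p=1/L$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(t_0,\zeta,\gamma)$.

**Assumption 1** (Markov kernel and bounded rewards). *Given the past, $(Y_t,S_{t+1})$ is drawn from a kernel $K(\cdot\mid S_t,A_t)$ whose rewards lie in $[-1,1]$.*

**Assumption 2** (Sequential ignorability and policy overlap). *Given the past and $S_t$, the action is drawn from $b(\cdot\mid X_t)$. Moreover $e(a\mid x)\le Lb(a\mid x)$ for all $a,x$.*

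**Assumption 3** (Behavior contraction and stationary start). *We have $\operatorname{dob}(P_b)\le\alpha$, and $S_0$ has the stationary law $d_b$ of $P_b$.*

The next two assumptions are the ones we trade against each other.

**Assumption 4** (Target contraction at scale $t_1\in[t_0,\infty]$). *The matrix $P_e$ has a unique stationary law $d_e$, and $\operatorname{dob}(P_e)\le\exp(-1/t_1)$. The inequality is vacuous when $t_1=\infty$.*

**Assumption 5** (Latent stationary overlap with constant $C\in[1,\infty]$). *We have $d_e(s)\le Cd_b(s)$ for all $s$. No restriction is imposed when $C=\infty$.*

**Definition 1** (Model classes). *Let $\mathcal N(t_1,C)$ contain all models satisfying Assumptions 1 to 5. Put $\mathcal M(C)=\mathcal N(t_0,C)$ and $q_C=1-1/C$.*

For finite $C$, the class $\mathcal M(C)$ is the one studied by CausalSmith [2026].

**Definition 2** (Target value and long-run variance). *Let $\mathsf P_\nu$ and $\mathsf E_\nu$ refer to the target policy run from $S_0\sim\nu$. The target value is $\theta=\mathsf E_{d_e}Y_0$. For $M\in\mathcal M(\infty)$, set*

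$$
\sigma_M^2=\lim_{n\to\infty}n^{-1}\operatorname{Var}_{\mathsf P_{d_e}}(Y_0+\dots+Y_{n-1}),\qquad \sigma_\star=\sup_{M\in\mathcal M(\infty)}\sigma_M .
$$

**Definition 3** (Optimal honest length). *An interval $I$, computed from the policies and the data, is honest over a class if $\mathbb P_M(\theta\in I)\ge1-\gamma$ for every $M$ in the class. Let $W_T(t_1,C)$ be the infimum of all $w$ such that some interval honest over $\mathcal N(t_1,C)$ satisfies $\mathbb P_M(|I|\le w)\ge1-\gamma$ for every $M\in\mathcal M(C)$.*

Thus $W_T$ measures what can be certified about a well-mixing target by an analyst who is only willing to assume $t_1$ and $C$.

**Definition 4** (Weighted window average). *Let $\rho_t=e(A_t\mid X_t)/b(A_t\mid X_t)$. For $1\le k\le T/2$ and a function $\phi$ of $k$ rewards, put*

$$
\widehat{\mathsf E}_k\phi=\frac1{T-k+1}\sum_{t=0}^{T-k}\rho_t\cdots\rho_{t+k-1}\,\phi(Y_t,\dots,Y_{t+k-1}),\qquad V=\frac{8L}{L-1}+\frac8{1-\alpha}.
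$$

**Definition 5** (Partial-history interval). *The interval $J_j$ has center $\widehat{\mathsf E}_{j+1}Y_j$ and half-length $2q_C\exp(-j/t_1)+\sqrt{VL^{j+1}/(\gamma T)}$.*

This is the fixed-length interval implied by the existing bias and variance bounds. The next interval has a data-dependent length.

**Definition 6** (Tail-mean interval). *Let $C<\infty$, $j\ge0$, $m\ge1$ and $k=j+m\le T/2$. Put*

$$
\bar Y=\frac1m\sum_{i=j}^{k-1}Y_i,\qquad \widehat G_\pm(u)=\widehat{\mathsf E}_k(\pm\bar Y-u)_+,\qquad \tau=q_C\exp(-j/t_1),\qquad \eta=\frac4\gamma\sqrt{\frac{VL^k}{T}} .
$$

*Define $I_{j,m}=[-\widehat U_-,\widehat U_+]$, where*

$$
\widehat U_\pm=C\eta+\inf_{-1\le u\le v\le1}\Big\{u+\widehat G_\pm(u)+(C-1)\widehat G_\pm(v)+\tau(v-u)\Big\}.
$$

The choice $u=v$ gives the tail-mean bound described in the introduction. Separating $u$ from $v$ uses whatever contraction is assumed.

**Definition 7** (Reset, tape and loop models). *A reset model has one observed state, $e(1)=1$ and $b(1)=p$. Action $0$ pays zero and redraws the latent state from a reset law $\nu$. In the fair-coin model $M_0$, there is one latent state and action $1$ pays a fair sign. Two further kinds of reset model are used.*

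- ***(Tape.)** The state is $z\in\{-1,1\}^{k+m}$, and action $1$ pays $z_1$. Then, with probability $\xi\in(0,1)$, the first entry is deleted and a fair sign is appended. Otherwise the whole tape is redrawn from a law $\mu$.*
- ***(Loop.)** The state is $z\in\mathcal Z^n$ for a finite set $\mathcal Z$, and action $1$ pays $y(z_1)\in[-1,1]$. Then, with probability $1-\epsilon$, the state rotates to $(z_2,\dots,z_n,z_1)$. Otherwise it is redrawn from a rotation-invariant law $\Lambda$.*

## 4 Main results

The first theorem covers every combination of the two counterfactual assumptions.

**Theorem 1** (Uniform honest-length frontier). *Suppose $t_0\zeta\ge1$. Put $\beta_1=2/(2+t_1\zeta)$ and $\delta=T^{-\beta_1/2}q_C^{1-\beta_1}$. There is a threshold $T_\star$, depending only on $(t_0,\zeta,\gamma)$, such that for all $T\ge T_\star$, $t_1\in[t_0,\infty]$ and $C\in[1,\infty]$,*

$$
W_T(t_1,C)\asymp T^{-1/2}+\delta\min\left\{1,\sqrt{\frac{\log(2C/\delta)}{t_1\wedge\log T}}\right\}.
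$$

*The second term is zero when $C=1$. The upper bound is attained by an interval from Definition 5 or 6. The lower bound holds at the fair-coin model.*

The partial-history interval has length of order $T^{-1/2}+\delta$. The minimum in the display is the further factor gained by using the whole distribution of window averages. For fixed $1<C<\infty$, with constants now allowed to depend on $C$, there are three regimes.

| Assumed target scale | With latent overlap | Without latent overlap |
|---|---|---|
| $t_1\le\sqrt{\log T}$ | $T^{-\beta_1/2}$ | $T^{-\beta_1/2}$ |
| $\sqrt{\log T}\le t_1\le\log T$ | $T^{-\beta_1/2}\sqrt{\log T}/t_1$ | $T^{-\beta_1/2}$ |
| $\log T\le t_1\le\infty$ | $(\log T)^{-1/2}$ | $1$ |

If $C=C_T$ varies, then $W_T(\infty,C_T)\to0$ if and only if $\log C_T=o(\log T)$. The size of $C$ therefore keeps mattering long after $q_C$, which governs estimation risk, has saturated.

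The shrinking length at $t_1=\infty$ cannot come from a uniformly accurate point estimator. Take loops of length one with $\mathcal Z=\{-1,1\}$, $y(z)=z$, a uniform reset law, and $\Lambda$ of mean $\pm q_C$. By Lemma 9, both models lie in $\mathcal N(\infty,C)$ and have values $\pm q_C$. Their observed laws have the same limit as $\epsilon\downarrow0$.

The next theorem sharpens the last row of the table. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$
z_C=\Phi^{-1}(1-1/C),\qquad \psi(C)=C\varphi(z_C).
$$

The number $\psi(C)$ is the mean of the upper $1/C$ fraction of a standard normal law.

**Theorem 2** (Leading constant without target mixing). *Fix $1<C<\infty$, take $t_1=\infty$, and let $k_T=\lfloor\zeta^{-1}\log(T/\log^2T)\rfloor$.*

- ***(Attainment.)** For large $T$, the interval $I_{0,k_T}$ is honest over $\mathcal N(\infty,C)$. Uniformly over $M\in\mathcal M(C)$, with probability at least $1-\gamma$,*
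$$
|I_{0,k_T}|\le\{2\sigma_M\psi(C)+o(1)\}\sqrt{\zeta/\log T}.
$$
- ***(Optimality.)** If $t_0\zeta\ge1$, then*
$$
W_T(\infty,C)=\{2\sigma_\star\psi(C)+o(1)\}\sqrt{\zeta/\log T}.
$$

*The constant $\sigma_\star$ depends only on $t_0$, and $\frac{1+\alpha}{1-\alpha}\le\sigma_\star^2\le\frac{3-\alpha}{1-\alpha}$.*

The interval adjusts to $\sigma_M$ without being given $\sigma_M$ or any information about target mixing.

When $t_0\zeta<1$, behavior contraction is strong enough to restrict the target dynamics by itself. The target may still mix arbitrarily slowly, but it can have only boundedly many slow modes.

**Theorem 3** (Polynomial length below the threshold). *Suppose $t_0\zeta<1$. There is $c=c(t_0,\zeta)>0$ such that, for all large $T$ and all $t_1\in[t_0,\infty]$ and $C\in[1,\infty]$,*

$$
W_T(t_1,C)\le T^{-c}.
$$

*Conversely, $W_T(\infty,C)\gtrsim q_C\,T^{-(1-t_0\zeta)/(2-t_0\zeta)}$ for all large $T$.*

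Combining Theorems 1 and 3, latent overlap can be dispensed with at $t_1=\infty$ if and only if $t_0\zeta<1$.

## 5 A finite loop demonstration

This example takes $p=0.3$ and $\alpha=1/2$, the constants of the insulin model in CausalSmith [2026]. They give $t_0\zeta\approx1.74$. Let $T=10^6$ and $C=2$, and suppose the data come from the fair-coin model.

**Theorem 4** (Finite loop witness). *Let $a_\star=\binom{14}{7}2^{-14}\approx0.209$. Every interval with $95\%$ coverage over $\mathcal N(\infty,2)$ contains $[-a_\star,a_\star]$ with $\mathbb P_{M_0}$-probability at least $0.89$. For coverage over $\mathcal N(\infty,\infty)$, the same statement holds with $[-1,1]$.*

The alternatives hold a hidden loop of fifteen signs. The behavior policy keeps replacing the loop by a uniform one, while sustained treatment eventually favors loops with a given majority. Overlap holds because half of all loops have that majority.

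The population tail-mean bound for a window of length fifteen, evaluated at $u=v=0$, is $2\mathsf E(\bar Y)_+=a_\star$. It matches these alternatives exactly. For a single reward, the same bound gives only $[-1,1]$.

## 6 Discussion and limitations

Contraction and latent overlap control the target value in different ways. Contraction says that the long-run regime is reached soon. Overlap says that it is already present in the data. For fixed $C>1$ and $t_0\zeta\ge1$, Theorem 1 shows that overlap adds nothing to the rate until the assumed mixing scale passes $\sqrt{\log T}$. Once that scale passes $\log T$, the mixing assumption adds nothing instead.

**Limitations.** Theorem 3 does not identify the optimal polynomial exponent, and its interval is not computationally explicit. The optimality in Theorem 2 is worst-case and is witnessed at models with $d_e=d_b$. Shorter intervals may exist at models that already use up part of the allowed ratio $C$. We also have no closed form for $\sigma_\star$.

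# Appendices

## A Proofs and auxiliary constructions

The first three lemmas support the upper bounds.

**Lemma 1** (Weighted window moments). *Under Assumptions 1 to 3, if $|\phi|\le1$ and $k\le T/2$, then $\widehat{\mathsf E}_k\phi$ has mean $\mathsf E_{d_b}\phi$ and variance at most $VL^k/T$.*

*Proof of Lemma 1.* Let $Z_t$ be the $t$-th summand. Each ratio changes the law of one action from $b$ to $e$. Hence the conditional mean of $Z_t$, given the history through $S_t$, is $\chi(S_t)$, where $\chi(s)=\mathsf E_s\phi$. Likewise, a product of consecutive ratios has mean one. This gives the mean identity and $\mathbb E|Z_t|\le1$.

For $0\le h<k$, the two windows share $k-h$ ratios. Bounding one copy of each by $L$ gives $\mathbb E|Z_tZ_{t+h}|\le L^{k-h}$, so $|\operatorname{Cov}(Z_t,Z_{t+h})|\le2L^{k-h}$.

For $h\ge k$, the conditional mean of $Z_{t+h}$ given the history through $S_{t+k}$ is $P_b^{h-k}\chi(S_{t+k})$. This function has oscillation at most $2\alpha^{h-k}$, which therefore bounds the absolute covariance. The variance is at most $4/T$ times the sum of these bounds over $h\ge0$. ∎

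**Lemma 2** (Coverage). *The intervals $J_j$ and $I_{j,m}$ are honest over $\mathcal N(t_1,C)$. Let $U_\pm$ be the infimum in Definition 6 with $\widehat G_\pm$ replaced by $G_\pm(u)=\mathsf E_{d_b}(\pm\bar Y-u)_+$. With probability at least $1-\gamma$,*

$$
|I_{j,m}|\le U_++U_-+4C\eta .
$$

*Proof of Lemma 2.*

1. Since $d_b\ge d_e/C$, we have $\|d_b-d_e\|_{\rm TV}\le q_C$. Hence $\|d_bP_e^j-d_e\|_{\rm TV}\le q_C\exp(-j/t_1)=\tau$, and $|\mathsf E_{d_b}Y_j-\theta|\le2\tau$. Lemma 1 and Chebyshev's inequality give the coverage of $J_j$.

2. Let $F$ and $F_e$ be the laws of $\bar Y$ under $\mathsf P_{d_b}$ and $\mathsf P_{d_e}$. Then $F_e$ has mean $\theta$, $F_e\le CF$, and $\|F_e-F\|_{\rm TV}\le\tau$. For $u\le v$,
$$
x\le\{u+(x-u)_+-(x-v)_+\}+(x-v)_+ ,
$$
and the term in braces lies in $[u,v]$. Integrate against $F_e$. Use the total-variation bound for the braces and domination for the last term. This gives
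$$
\theta\le u+G_+(u)+(C-1)G_+(v)+\tau(v-u).
$$
Thus $\theta\le U_+$, and symmetrically $-\theta\le U_-$.

3. For $x,u\in[-1,1]$ we have $(x-u)_+=\int_u^1\mathbf 1\{x>y\}\,dy$. Lemma 1 therefore gives $\mathbb E\sup_u|\widehat G_\pm(u)-G_\pm(u)|\le2\sqrt{VL^k/T}$. By Markov's inequality, both suprema are at most $\eta$ with probability at least $1-\gamma$. On that event $U_\pm\le\widehat U_\pm\le U_\pm+2C\eta$. ∎

**Lemma 3** (Window concentration). *Let $M\in\mathcal M(\infty)$ and $B=2+2/(1-\alpha)$. Let $\bar Y$ average $m$ consecutive rewards under $\mathsf P_\nu$, where $\nu$ is arbitrary. Then:*

- ***(Second moment.)** $\mathsf E_\nu(\bar Y-\theta)^2\le4B^2/m$.*
- ***(Tails.)** If $\ell\ge1$ and $s=4B\sqrt{\ell/m}$, then $\mathsf E_\nu(|\bar Y-\mathsf E_\nu\bar Y|-s)_+\le s\exp(-\ell)$.*
- ***(Normal limit.)** Along any sequence of models, initial laws and windows with $m\to\infty$ and $\sigma_M\to\sigma$, the variable $\sqrt m(\bar Y-\theta)$ converges in law to $N(0,\sigma^2)$.*

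*Proof of Lemma 3.*

1. Let $g(s)=\mathsf E_sY_0$ and $\chi=\sum_{i\ge0}(P_e^ig-\theta)$. The oscillation of $\chi$ is at most $2/(1-\alpha)$. The variables $D_i=Y_i-\theta+\chi(S_{i+1})-\chi(S_i)$ are martingale differences with $|D_i|\le B$. Their window average $\bar D$ satisfies $|\bar Y-\theta-\bar D|\le B/m$. This proves the first claim and shows that $\sigma_M^2=\mathsf E_{d_e}D_0^2$.

2. We also have $|\bar Y-\mathsf E_\nu\bar Y-\bar D|\le2B/m$. For $y\ge4B/\sqrt m$, Azuma's inequality gives
$$
\mathsf P_\nu(|\bar Y-\mathsf E_\nu\bar Y|>y)\le2\exp\{-my^2/(8B^2)\}.
$$
The integral over $y\ge s$ is at most $s\exp(-2\ell)/(2\ell)$.

3. The conditional variance of $D_i$ is $v(S_i)$, where $v(s)=\mathsf E_sD_0^2\in[0,B^2]$. Apply the first claim with reward $v(S_i)/B^2$. It shows that the average conditional variance converges in probability to $\sigma^2$. For uniformly bounded martingale-difference arrays, this implies $\sqrt m\bar D\Rightarrow N(0,\sigma^2)$ [Hall and Heyde, 1980, Section 3.2]. ∎

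The lower bounds use the following reduction. Put $\varepsilon_\gamma=(1-3\gamma)/3$.

**Lemma 4** (Length floor). *Let $M\in\mathcal M(C)$ and $M_+,M_-\in\mathcal N(t_1,C)$ share their observed alphabet and policies. If $\|\mathbb P_{M_\pm}-\mathbb P_M\|_{\rm TV}\le\varepsilon_\gamma$, then $W_T(t_1,C)\ge|\theta(M_+)-\theta(M_-)|$. The choice $M_-=M$ is allowed.*

*Proof of Lemma 4.* Under $\mathbb P_M$, an honest interval contains both values with probability at least $1-2\gamma-2\varepsilon_\gamma=1/3>\gamma$. ∎

**Lemma 5** (Reset comparison). *In a reset model,*

$$
\operatorname{dob}(P_b)=p\operatorname{dob}(P_e),\qquad d_b=(1-p)\sum_{i\ge0}p^i\nu P_e^i. \tag{1}
$$

- ***(Matching prefixes.)** Suppose that in two reset models, started from their reset laws, the first $k$ target rewards have the same law. Then the observed laws are within $Tp^{k+1}$ in total variation.*
- ***(Small drift.)** Suppose action $1$ pays a sign, and $\mathsf E_\nu[Y_i\mid Y_0,\dots,Y_{i-1}]$ vanishes for $i<k$ and is always at most $a$ in absolute value. Then the observed law is within $a\sqrt{Tp^k}$ of $\mathbb P_{M_0}$.*

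*Proof of Lemma 5.* Equation (1) follows from $P_b(s,\cdot)=(1-p)\nu+pP_e(s,\cdot)$.

Construct the stationary process from a two-sided i.i.d. action sequence. Given the actions, the rewards in different maximal runs of ones are independent, and each run follows an initial segment of $\mathsf P_\nu$. The reward at time $t$ lies beyond the first $k$ of its run only if $A_{t-k}=\dots=A_t=1$. This has probability $p^{k+1}$, and a union bound proves the first comparison.

For the second, let $a_t$ be the conditional mean of $Y_t$ given the observed past and $A_t$. Conditioning further on all actions and all earlier rewards, Jensen's inequality gives $\mathbb Ea_t^2\le p^{k+1}a^2$. A sign of mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. The chain rule and Pinsker's inequality complete the proof. ∎

By (1), every reset model satisfies behavior contraction when $t_0\zeta\ge1$, because then $p\le\alpha$. In the next three lemmas, laws on sign vectors are identified with their densities relative to the uniform law.

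**Lemma 6** (Bounded tilt). *For integers $1\le r\le m$, there is a probability density $\omega\le2^r$ on $\{-1,1\}^m$ under which every coordinate has the same mean $\kappa\ge\frac13\sqrt{r/m}$.*

*Proof of Lemma 6.* Take $r$ disjoint blocks of size $n=\lfloor m/r\rfloor\ge m/(2r)$, with sums $\Sigma_1,\dots,\Sigma_r$. Under the density $\prod_l(1+\operatorname{sgn}\Sigma_l)$, the sum of all coordinates has mean $r\mathbb E|\Sigma_1|$. Since $\mathbb E\Sigma_1^2=n$ and $\mathbb E\Sigma_1^4\le3n^2$, Hölder's inequality gives $\mathbb E|\Sigma_1|\ge\sqrt{n/3}$. Now average the density over all coordinate permutations. ∎

Let $R$ be the kernel that deletes the first entry of a tape and appends a fair sign. It preserves the uniform law, so it preserves constant upper and lower bounds on densities. Every tape model satisfies

$$
\operatorname{dob}(P_e)\le\xi,\qquad d_e=(1-\xi)\sum_{i\ge0}\xi^i\mu R^i,\qquad \theta=(1-\xi)\sum_{i=0}^{k+m-1}\xi^i\,\mathbb E_\mu z_{i+1}. \tag{2}
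$$

**Lemma 7** (Delayed tape). *Take $\nu=1$ and $\mu=\omega(z_{k+1},\dots,z_{k+m})$. Then $d_e\le2^r(1-p)^{-1}d_b$ and $\theta=\xi^k(1-\xi^m)\kappa$. The observed law is within $Tp^{k+1}$ of $\mathbb P_{M_0}$.*

*Proof of Lemma 7.* Equation (2) gives the value and $d_e\le2^r$, and (1) gives $d_b\ge1-p$. Given the redraw times, the first $k$ rewards are read from the first $k$ entries of independent tapes. These entries are fair, so Lemma 5 applies. ∎

The delayed tape needs a large overlap constant. The next construction works for every $C>1$. Under the target, each redraw removes a little probability from unusually favorable reward blocks. The reset law contains a delayed copy of the missing mass for each of the first $k$ steps, so the two effects cancel exactly during that time.

**Lemma 8** (Echo tape). *Put $h=q_C\xi^k/4$, and suppose $2^rh\le1/2$ and $2^rp^k\le1$. Define*

$$
f_l(z)=h\{1-\omega(z_{l+1},\dots,z_{l+m})\},\qquad \mu=1+f_0,\qquad \nu=1-(1-\xi)\sum_{l=1}^k\xi^{-l}f_l .
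$$

*Then $\mu$ and $\nu$ are probability densities, $d_e\le Cd_b$, and $|\theta|=(1-\xi^m)h\kappa$. The observed law is within $2^{r+1}h\sqrt{Tp^k}$ of $\mathbb P_{M_0}$.*

*Proof of Lemma 8.*

1. Each $f_l$ has uniform mean zero and satisfies $-2^rh\le f_l\le h$. Also $(1-\xi)\sum_{l=1}^k\xi^{-l}\le\xi^{-k}$. Hence $\mu\ge1/2$ and $\nu\ge1-q_C/4$. Equation (2) gives the value and $d_e\le1+q_C/4$.

2. Under $\mathsf P_\nu$, concatenate the first $i$ rewards and the current tape into one vector $z$ of length $i+k+m$. For $i\le k$, its density is
$$
H_i=1-(1-\xi)\sum_{l=i+1}^k\xi^{i-l}f_l .
$$
This holds for $i=0$. If it holds for some $i<k$, then $(z_1,\dots,z_{i+1})$ is uniform, because every $f_l$ in the sum has mean zero and involves only later coordinates. A shift leaves the density unchanged, and a redraw replaces it by $1+f_{i+1}$. Finally, $\xi H_i+(1-\xi)(1+f_{i+1})=H_{i+1}$.

3. Since $H_k=1$, the first $k$ rewards are fair, and the tape at time $k$ is uniform and independent of them. For $i\ge k$, condition also on the times of the redraws after that point. If there has been none, $Y_i$ is fair. Otherwise $Y_i$ is either an appended fair sign or the next entry of an independent draw from $\mu$. Given the entries already read, its mean is at most
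$$
\frac{\|f_0\|_\infty}{1-\|f_0\|_\infty}\le2^{r+1}h
$$
in absolute value. Lemma 5 gives the total-variation bound.

4. Step 2 gives $\nu P_e^i\ge1-q_C/4$ for $i\le k$. For $i>k$, the law $\nu P_e^i$ is a mixture of the uniform law and laws $\mu R^l$, so its density is at least $1-2^rh$. By (1),
$$
d_b\ge1-q_C/4-p^k2^rh\ge1-q_C/2\ge(1-q_C)(1+q_C/4)\ge d_e/C. \qquad∎
$$

**Lemma 9** (Loop alternatives). *Suppose $t_0\zeta\ge1$ and $\nu\ge\Lambda/C$. For $\epsilon>0$, the loop model lies in $\mathcal N(\infty,C)$ and has value $\mathbb E_\Lambda\{n^{-1}\sum_iy(z_i)\}$. As $\epsilon\downarrow0$, its observed law converges in total variation to that of the reset model with $\epsilon=0$. In that model, the first $n$ target rewards from $z\sim\nu$ are $y(z_1),\dots,y(z_n)$.*

*Proof of Lemma 9.* The law $\Lambda$ is stationary for $P_e$, and $\operatorname{dob}(P_e)\le1-\epsilon$. Thus $d_e=\Lambda$, and rotation invariance gives the value. Since $\nu P_e^i\ge\Lambda/C$ for all $i$, equation (1) gives overlap. The kernel and, by (1), the initial law are continuous in $\epsilon$. ∎

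The last lemma supports Theorem 3. Its first step is a quantitative version of the classical quasi-compactness of kernels satisfying Doeblin's condition [Yosida and Kakutani, 1941].

**Lemma 10** (Stable extrapolation). *Suppose $\alpha L<1$. There is a constant $K_0=K_0(\alpha,L)\ge1$ with the following property. Let $P,P'$ be the target matrices of two models in $\mathcal N(\infty,\infty)$, and put*

$$
x_i=\lambda P^ig-\lambda'(P')^ig',
$$

*where $\|\lambda\|_1,\|\lambda'\|_1,\|g\|_\infty,\|g'\|_\infty\le1$. If $|x_i|\le\eta$ for $i<k$, then for every $n\ge0$,*

$$
|x_n|\le K_0(n+1)^{K_0}\big(\eta+2^{-k/K_0}\big)^{1/2}.
$$

*Proof of Lemma 10.* Unmarked matrix norms are operator norms on $\ell^\infty$.

1. Choose $l$ with $(\alpha L)^l\le1/12$, and set $A(s,s')=\min\{P^l(s,s'),L^ld_b(s')\}$. We have $P^l\le L^lP_b^l$, and each row of $P_b^l$ is within $\alpha^l$ of $d_b$ in total variation. Hence $\|P^l-A\|\le1/12$ and $\|P^{2l}-A^2\|\le1/6$.

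   The kernel $A$ has density at most $L^l$ relative to $d_b$. Thus $L^l$ bounds both its norm from $L^2(d_b)$ to $\ell^\infty$ and its Hilbert–Schmidt norm on $L^2(d_b)$. Truncating its singular value decomposition gives an operator $A_0$ of rank at most $r$ within $L^l/\sqrt r$ of $A$ on $L^2(d_b)$. For $r=\lceil144L^{4l}\rceil$, we obtain $\|A^2-AA_0\|\le1/12$.

   Apply this to both models. The block-diagonal matrix $Q=P^{2l}\oplus(P')^{2l}$ then equals $F+E$, where $\operatorname{rank}F\le2r$, $\|E\|\le1/4$ and $\|F\|\le5/4$.

2. Fix $0\le a<2l$ and write $x_{2li+a}=uQ^iv$, with $\|u\|_1\le2$ and $\|v\|_\infty\le1$. Define
$$
G(z)=u(I-zQ)^{-1}v,\qquad N(z)=z(I-zE)^{-1}F,\qquad D(z)=\det\{I-N(z)\}.
$$
We have $I-zQ=(I-zE)\{I-N(z)\}$. Hence $D$ has no zeros in $|z|<1$, and $D(0)=1$. The matrix determinant lemma gives
$$
D(z)G(z)=\det\{I-N(z)+(I-zE)^{-1}vu\}-D(z).
$$
For $|z|\le2$, we have $\|(I-zE)^{-1}\|\le2$ and $\|N(z)\|\le5$. In general, $|\det(I+X)|\le(1+\|X\|)^{\operatorname{rank}X}$. So $D$ and $DG$ extend analytically to a neighborhood of $|z|\le2$ and are bounded on that disc by $K_1=2\cdot10^{2r+1}$.

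3. By Jensen's formula, $D$ has at most $n_0=\lceil\log K_1/\log(4/3)\rceil$ zeros $z_j$ in $|z|\le3/2$. Put $D_1(z)=D(z)/\prod_j(1-z/z_j)$. Each factor has modulus at least $1/3$ on $|z|=2$, so $|D_1|\le K_2:=3^{n_0}K_1$. Apply Harnack's inequality to $\log(K_2/|D_1|)$ on $|z|<3/2$. It gives $|D_1|\ge K_2^{-4}$ on $|z|\le1$. Since every $|z_j|\ge1$,
$$
|D(z)|\ge K_2^{-4}(1-|z|)^{n_0},\qquad |z|<1 .
$$

4. The Taylor coefficients of $G$ are $x_{2li+a}$. On $|z|=1/2$, therefore, $|G|\le\eta':=2\eta+4\cdot2^{-\lfloor k/(2l)\rfloor}$. Hadamard's three-circles theorem, with radii $1/2$, $1$ and $2$, gives $|DG|\le K_1\sqrt{\eta'}$ on $|z|\le1$. Cauchy's estimate on the circle of radius $1-1/(i+2)$ now yields
$$
|x_{2li+a}|\le3K_1K_2^4(i+2)^{n_0}\sqrt{\eta'}. \qquad∎
$$

**Verification note** The proofs have not been machine-checked. Their only external inputs are the classical theorems named where they are used.

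## B Proofs of the main results

*Proof of Theorem 1.* Write $q=q_C$, $\bar t=t_1\wedge\log T$ and $\lambda=\log(2C/\delta)$. Take $T$ large enough that $\bar t\ge t_0$ and $1+\zeta^{-1}\log T\le T/2$.

Step 1. Parametric term. Change $M_0$ so that action $1$ pays a sign of mean $\varepsilon_\gamma/\sqrt T$. Lemma 5 with $k=0$ and Lemma 4 give $W_T\gtrsim T^{-1/2}$. If $Tq^2\le1$, then $\delta\le T^{-1/2}$ and $|J_0|\lesssim T^{-1/2}$, which proves the theorem in this case.

From now on suppose $Tq^2>1$, and put $k_\star=\log(Tq^2)/(\zeta+2/t_1)$. Then

$$
0<k_\star\le\zeta^{-1}\log T,\qquad q\exp(-k_\star/t_1)=\delta,\qquad L^{k_\star}=T\delta^2 . \tag{3}
$$

Step 2. Upper bound. By (3), $|J_{\lfloor k_\star\rfloor}|\lesssim\delta$. Since $\lambda\ge\log2$, this suffices when $\bar t<\max\{8\lambda,4\zeta\}$. Otherwise, set

$$
k=\lfloor k_\star-\bar t/(2\zeta)\rfloor,\qquad m=\lfloor\bar t/(4\zeta)\rfloor,\qquad j=k-m .
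$$

We have $\zeta k_\star\ge\log T-2\lambda\ge3\bar t/4$. Hence $j\ge0$, $m\asymp\bar t$ and $0\le k_\star-j\lesssim\bar t$. It follows that $\delta\le\tau\lesssim\delta$. Also $C\le\exp(\bar t/8)$, so

$$
C\eta\lesssim C\delta\exp(-\bar t/4)\le\delta\exp(-\bar t/8)\lesssim\delta\sqrt{\lambda/\bar t}.
$$

Fix $M\in\mathcal M(C)$. Apply Lemma 3 with $\ell=1+\log(C/\tau)\le3\lambda$, and let $\bar\mu=\mathsf E_{d_b}\bar Y$. Choose $u=\max\{\bar\mu-s,-1\}$ and $v=\min\{\bar\mu+s,1\}$. Since $u+G_+(u)=\bar\mu+\mathsf E_{d_b}(u-\bar Y)_+$,

$$
U_+\le\bar\mu+Cs\exp(-\ell)+2\tau s\le\bar\mu+3\tau s .
$$

Similarly $U_-\le-\bar\mu+3\tau s$. By Lemma 2, with probability at least $1-\gamma$,

$$
|I_{j,m}|\le6\tau s+4C\eta\lesssim\delta\sqrt{\lambda/\bar t}.
$$

Step 3. Lower bound from the echo tape. Put $\xi=\exp(-1/\bar t)$ and $m=\lceil\bar t\rceil\asymp\bar t$. By (1) and (2), every tape model with this $\xi$ satisfies Assumptions 3 and 4. Moreover $1-\xi^m\ge1/2$. Treating the cases $\bar t=t_1$ and $\bar t=\log T$ separately in (3), we find

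$$
\exp(-1/\zeta)\,\delta\le q\xi^{k_\star}\le\delta . \tag{4}
$$

Choose

$$
r=\min\{m,\lfloor\log_2(2/\delta)\rfloor\}\ge1,\qquad k=\lceil k_\star+\zeta^{-1}\log(4^r/\varepsilon_\gamma^2)\rceil .
$$

Then $h\le\delta/4$, so $2^rh\le1/2$. Also $2^rp^k\le1$, and (3) gives $2^{r+1}h\sqrt{Tp^k}\le\varepsilon_\gamma$. Since $k-k_\star\lesssim\bar t$, equation (4) gives $h\gtrsim\delta$. Lemmas 4, 6 and 8 yield

$$
W_T\gtrsim\delta\sqrt{r/m}\gtrsim\delta\min\Big\{1,\sqrt{\log(2/\delta)/\bar t}\Big\}. \tag{5}
$$

Step 4. Lower bound from the delayed tape. Inequality (5) suffices if $C\le\max\{4,(1-p)^{-2}\}$ or if $\log(2/\delta)\ge\bar t$. Otherwise, keep $\xi$ and $m$, and choose

$$
r=\min\{m,\lfloor\tfrac12\log_2C\rfloor\}\ge1,\qquad k=\lceil\zeta^{-1}\log(T/\varepsilon_\gamma)\rceil .
$$

Then $2^r/(1-p)\le C$ and $Tp^{k+1}\le\varepsilon_\gamma$. By (3),

$$
k-k_\star\le1+\zeta^{-1}\log\{1/(\varepsilon_\gamma\delta^2)\}\lesssim\bar t,
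$$

so (4) gives $\xi^k\gtrsim\delta$. Lemmas 4, 6 and 7 yield $W_T\gtrsim\delta\min\{1,\sqrt{(\log C)/\bar t}\}$. Since $\lambda=\log(2/\delta)+\log C$, this bound and (5) complete the proof. ∎

*Proof of Theorem 2.*

Step 1. Attainment. Write $k=k_T\sim\zeta^{-1}\log T$. Coverage follows from Lemma 2, and $\eta=O(1/\log T)$. In the definition of $U_+$, take $u=v=\theta+\sigma_Mz_C/\sqrt k$. If this point lies outside $[-1,1]$, projecting it onto that interval can only decrease $u+CG_+(u)$.

Every sequence of models has a subsequence along which $\sigma_M$ converges. The normal limit and second-moment bound of Lemma 3 therefore give, uniformly in $M$,

$$
\sqrt k\,(U_+-\theta)\le\sigma_Mz_C+C\sigma_M\{\varphi(z_C)-z_C/C\}+o(1)=\sigma_M\psi(C)+o(1).
$$

The same bound holds for $\sqrt k\,(U_-+\theta)$. Lemma 2 gives the stated length, and hence the upper bound on $W_T$.

Step 2. The constant $\sigma_\star$. For $i\ge1$, the function $P_e^{i-1}g$ has oscillation at most $2\alpha^{i-1}$. Thus $|\operatorname{Cov}(Y_0,Y_i)|\le\alpha^{i-1}$ under $\mathsf P_{d_e}$, and $\sigma_\star^2\le(3-\alpha)/(1-\alpha)$.

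Any finite reward–transition kernel with contraction at most $\alpha$ can serve as action $1$ of a reset model whose reset law is its stationary law. By (1), that model lies in $\mathcal M(1)$. So $\sigma_\star$ is the supremum over these reset models and depends only on $t_0$. The symmetric two-state chain with correlation $\alpha$ and reward equal to the state gives $\sigma_\star^2\ge(1+\alpha)/(1-\alpha)$.

The long-run standard deviation is a seminorm in the reward. By the covariance bound, rounding rewards to a fine grid changes it arbitrarily little. It thus suffices to prove the lower bound with $\sigma=\sigma_M>0$ in place of $\sigma_\star$, for each such reset model $M$ with finitely many reward values.

Step 3. Closing a window into a loop. Under the target policy of $M$, the pairs $(Y_i,S_{i+1})$ form a finite Markov chain. Let $\pi$ be its stationary law, $\mathcal Z$ the support of $\pi$, and $\Pi$ its transition matrix on $\mathcal Z$. Write $y(z)$ for the reward coordinate and $\pi_k$ for the stationary law of $k$ consecutive terms. Contraction gives $\Pi^l(z,z')\to\pi(z')>0$.

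Put $k=\lceil\zeta^{-1}\log(T/\varepsilon_\gamma)\rceil$ and $n=k+\lceil k^{1/4}\rceil$. With $z_{n+1}=z_1$, define the rotation-invariant law

$$
\Lambda_0(z)=\frac{\prod_{i=1}^n\Pi(z_i,z_{i+1})}{\operatorname{tr}\Pi^n}.
$$

Its marginal on the first $k$ coordinates is

$$
\pi_k(z_1,\dots,z_k)\,\frac{\Pi^{n-k+1}(z_k,z_1)}{\pi(z_1)\operatorname{tr}\Pi^n}=\{1+o(1)\}\,\pi_k(z_1,\dots,z_k),
$$

uniformly in $z$. Let $\Sigma=n^{-1/2}\sum_i\{y(z_i)-\theta\}$. The last $n-k$ terms contribute $o(1)$. By Lemma 3, under $\Lambda_0$ the variable $\Sigma$ has bounded second moment and converges in law to $N(0,\sigma^2)$.

Step 4. Tilting the loop. Fix $x<z_C$, and let $\Lambda_\pm$ be $\Lambda_0$ conditioned on $\{\pm\Sigma\ge\sigma x\}$. These laws are rotation invariant. The conditioning probabilities tend to $1-\Phi(x)>1/C$. For large $T$, the $k$-coordinate marginal of $\Lambda_\pm/C$ is therefore at most $\pi_k$.

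Add the nonnegative difference to $\Lambda_\pm/C$, filling the last $n-k$ coordinates arbitrarily. This gives a probability law $\nu_\pm\ge\Lambda_\pm/C$ whose $k$-coordinate marginal is exactly $\pi_k$.

Let $M_\pm$ be the loop models built from $(\Lambda_\pm,\nu_\pm)$. Since $Tp^{k+1}<\varepsilon_\gamma$, Lemmas 5 and 9 place their observed laws within $\varepsilon_\gamma$ of $\mathbb P_M$ for small $\epsilon>0$. They lie in $\mathcal N(\infty,C)$, and their values are

$$
\theta\pm n^{-1/2}\left\{\frac{\sigma\varphi(x)}{1-\Phi(x)}+o(1)\right\}.
$$

Apply Lemma 4, use $n\sim\zeta^{-1}\log T$, and let $x\uparrow z_C$. ∎

*Proof of Theorem 3.* Here $\alpha L<1$.

Step 1. The interval. Put $k=\lfloor\log T/(2\zeta)\rfloor$ and $\eta=T^{-1/5}$. Use $\widehat{\mathsf E}_k$ to estimate $\mathsf E_{d_b}Y_i$ for $i<k$ and $\mathsf E_{d_b}Y_iY_{i'}$ for $i<i'<k$. Call a model in $\mathcal N(\infty,\infty)$ *compatible* if all these moments are strictly within $\eta$ of their estimates.

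Let $I$ be the closed convex hull of the values of all compatible models. Its endpoints are semicontinuous functions of the estimates, so they are measurable. By Lemma 1, the true model fails to be compatible with probability at most $k^2VT^{-1/10}$. This is at most $\gamma$ for large $T$, so $I$ is honest over $\mathcal N(\infty,\infty)$.

Step 2. Extrapolating moments. Suppose the true model $M\in\mathcal M(\infty)$ is compatible, and let $M'$ be any other compatible model. Primes will refer to $M'$. Put $\Gamma(s,s')=\mathsf E_s[Y_0\mathbf 1\{S_1=s'\}]$, whose absolute row sums are at most one. Then

$$
\mathsf E_{d_b}Y_i=d_bP_e^ig,\qquad \mathsf E_{d_b}Y_iY_{i+1+j}=d_bP_e^i\,\Gamma\,P_e^jg .
$$

For $i,j<\lfloor k/2\rfloor$, these quantities differ between the two models by at most $2\eta$.

Fix $N\ge1$. Apply Lemma 10 in $j$ for each $i<\lfloor k/2\rfloor$, and then in $i$ for each $j<N$. Apply it once to the first moments. All differences with $i,j<N$ are then $\lesssim N^{2K_0}T^{-c_1}$, for some $c_1=c_1(t_0,\zeta)>0$.

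Take $N=\lceil T^{c_2}\rceil$ with $c_2=c_1/(2K_0+2)$. For large $T$, all these differences are at most $1/N$. Let $\bar Y$ average the first $N$ rewards. Expand the square, noting that the diagonal terms contribute at most $1/N$. Lemma 3 then gives

$$
\mathsf E'_{d_b'}(\bar Y-\theta)^2\le\mathsf E_{d_b}(\bar Y-\theta)^2+\frac4N\le\frac{4B^2+4}{N}.
$$

Step 3. Passing to the stationary law. For every $l\ge0$,

$$
d_e'=d_e'(P_e')^l\le L^ld_e'(P_b')^l\le L^ld_b'+L^l\{d_e'(P_b')^l-d_b'\}_+ .
$$

The last measure has mass at most $(\alpha L)^l$. By Jensen's inequality,

$$
(\theta'-\theta)^2\le\mathsf E'_{d_e'}(\bar Y-\theta)^2\le L^l\,\frac{4B^2+4}{N}+4(\alpha L)^l .
$$

Taking $l=\lfloor\log N/(2\zeta)\rfloor$ gives $|I|\le T^{-c}$ for some $c>0$ and all large $T$. This one interval serves for every $t_1$ and $C$.

Step 4. Converse. Use the echo tape with $m=r=1$ and $\xi=\alpha L$. By (1), $\operatorname{dob}(P_b)\le p\xi=\alpha$. Let $k$ be the least integer with $T(p\xi^2)^k\le\varepsilon_\gamma^2$. For large $T$, the hypotheses of Lemma 8 hold, and its total-variation bound is at most $\varepsilon_\gamma$. Lemma 4 gives

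$$
W_T(\infty,C)\gtrsim q_C\,\xi^k\asymp q_C\,T^{-(1-t_0\zeta)/(2-t_0\zeta)} . \qquad∎
$$

*Proof of Theorem 4.* Take loops with $\mathcal Z=\{-1,1\}$, $y(z)=z$, $n=15$ and uniform $\nu$. Let $\Lambda_\pm$ be uniform on the loops with positive or negative sum. Then $\nu\ge\Lambda_\pm/2$, and the values are $\pm\mathbb E_\nu|z_1+\dots+z_{15}|/15=\pm a_\star$.

Since $10^6(0.3)^{16}<0.005$, Lemmas 5 and 9 place both observed laws within $0.005$ of $\mathbb P_{M_0}$ for small $\epsilon$. An interval with $95\%$ coverage therefore contains both values with $\mathbb P_{M_0}$-probability at least $1-2(0.05+0.005)=0.89$. For $C=\infty$, let $\Lambda_\pm$ be the point masses on the two constant loops. ∎

## References

T. Tony Cai and Mark G. Low. An adaptation theory for nonparametric confidence intervals. *The Annals of Statistics*, 32(5):1805–1840, 2004.

CausalSmith. Latent stationary overlap and minimax off-policy evaluation in finite POMDPs. Manuscript, September 13, 2026.

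Jacob Dorn and Kevin Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118(544):2645–2657, 2023.

Peter Hall and Christopher C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

Yuchen Hu and Stefan Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *The Annals of Statistics*, 51(4):1561–1585, 2023.

Nathan Kallus and Masatoshi Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 70(6):3282–3302, 2022.

Nathan Kallus and Angela Zhou. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. In *Advances in Neural Information Processing Systems*, volume 33, 2020.

Peng Liao, Predrag Klasnja, and Susan A. Murphy. Off-policy estimation of long-term average outcomes with applications to mobile health. *Journal of the American Statistical Association*, 116(533):382–391, 2021.

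Mark G. Low. On nonparametric confidence intervals. *The Annals of Statistics*, 25(6):2547–2554, 1997.

Yuetian Luo and Chao Gao. Adaptive robust confidence intervals, 2024. arXiv:2410.22647.

Mohammad Mehrabi and Stefan Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap, 2025. arXiv:2402.08201.

R. Tyrrell Rockafellar and Stanislav Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

Kôsaku Yosida and Shizuo Kakutani. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. *Annals of Mathematics*, 42(1):188–228, 1941.
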